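\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Counting indirect wins: a characterization of\\ the flow and the Schulze network methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The flow and the Schulze network methods compare two teams by counting how many times each of them beat the other, directly or indirectly. We determine all the ways of doing so that meet a short list of ordinal requirements. Consider the neutral and monotonic methods, defined for all finite sets of teams, which produce complete and quasi-transitive relations and follow the majority when there are only two teams. Require that two teams are compared only through the chains of wins joining them, and that any sub-competition meeting the rest in just two teams is equivalent to a head-to-head record. We prove that these methods are exactly those which compare minimum cuts with respect to a generalized addition of capacities. With integer capacities, only two of them are homogeneous: the flow and the Schulze network methods. With real capacities, the homogeneous ones form a one-parameter family containing both. We also prove that, at any stage of a round-robin competition, a leader for the flow network method can still finish with the largest number of wins, and that for integer capacities both methods have neutral, monotonic and transitive refinements.
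\end{abstract}
\vspace{4mm}

\noindent \textbf{Keywords:} Network, minimum cut, quasi-transitive relation, axiomatic characterization, flow network method, Schulze method, possible winner.

\section{Introduction}

Two clubs from different leagues seldom meet, and their supporters usually argue by means of third parties: we beat the team that beat you. Consider, for instance, the competition\footnote{The row $x\;m\;n\;y$ says that $x$ beat $y$ $m$ times and lost to $y$ $n$ times. There are no drawn matches.}
\[
\begin{array}{|c||c|c||c|}
\hline
\textsc{a} & 0 & 2 &\textsc{b}\\ \hline
\textsc{a} & 2 & 0 &\textsc{c}\\ \hline
\textsc{c} & 3 & 0 &\textsc{b}\\ \hline
\textsc{a} & 1 & 0 &\textsc{d}\\ \hline
\textsc{d} & 1 & 0 &\textsc{b}\\ \hline
\end{array}
\]
Team $\textsc{a}$ lost twice against $\textsc{b}$, but it can claim some indirect wins. How many? The flow network method, due to Gvozdik (1987) and Belkin and Gvozdik (1989) and studied by Bubboloni and Gori (2018), adds the two wins through $\textsc{c}$ to the one through $\textsc{d}$, and puts $\textsc{a}$ above $\textsc{b}$. The network method derived from Schulze (2011) keeps only the strongest chain, and declares a tie. Many other answers look just as sensible. One could discount long chains, average along them, or combine them as conductances in an electrical circuit.

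Bubboloni and Gori (2018) single out the flow and the Schulze network methods because, without being based on scores, they always give a complete and quasi-transitive relation. They deduce this from an inequality, the Gomory-Hu condition, which both ways of counting satisfy, and they leave a closer comparison of the two methods as an open issue. It is natural to ask whether these are two examples among many. We show that, under the assumptions described below, there are no others.

\vspace{3mm}

Our assumptions concern only the relation produced by a method. The main one says what it means for indirect wins to be countable. In the above competition, $\textsc{c}$ and $\textsc{d}$ played only against $\textsc{a}$ and $\textsc{b}$. For the flow network method their matches are worth exactly three wins of $\textsc{a}$ over $\textsc{b}$: they can be replaced by those three wins without changing any comparison among the remaining teams, whatever other opponents $\textsc{a}$ and $\textsc{b}$ may have met. We call a method \emph{reducible} if every sub-competition attached to the rest at two teams can be replaced in this way by \emph{some} head-to-head record. Nothing is assumed about how the record is found. We call a method \emph{local} if the comparison between two teams depends only on the matches lying on a chain of wins from one of them to the other.

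Consider the local and reducible methods which are complete, quasi-transitive, neutral and monotonic, and which follow the majority on two teams. We prove that each of them compares minimum cuts, the capacities in a cut being combined by a commutative, associative and nondecreasing operation, and that every such operation with neutral element $0$ occurs (Theorem \ref{main}). In particular, three things usually taken as starting points turn out to be forced: a chain is worth as much as its weakest link, the Gomory-Hu condition holds, and the number of indirect wins is the capacity of a minimum cut. No continuity is assumed.

If the method is also homogeneous and capacities are integers, as they are in Bubboloni and Gori (2018), then \emph{it is either the flow or the Schulze network method} (Theorem \ref{two}). If real capacities are allowed, one may also raise all the capacities to a fixed positive power before applying the flow network method. Even without homogeneity, the flow network method is the only member of the class which counts the wins on round-robin competitions, and the Schulze network method is the only one unaffected by the duplication of a team (Corollary \ref{single}). We stress that these results concern methods defined for all finite sets of teams, since their proofs add auxiliary teams.

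Axiomatic characterizations are available for several methods based on scores; see Bouyssou (1992), Slutzki and Volij (2006), van den Brink and Gilles (2009) and Bubboloni and Gori (2022). Reducibility is related to the consistency axiom of Slutzki and Volij (2006), which however concerns numerical scores and prescribes the formula for the reduced problem. Locality is a strong form of the bridge player independence of Gonz\'alez-D\'iaz et al. (2014). Flows and cuts with a generalized addition are not new, see Hartmann and Schneider (1993), and Gurvich (2010) obtains maximum flows and strongest paths as limit cases of a single family of nonlinear resistances. Our contribution is to derive this structure from ordinal properties of a ranking method.

\vspace{3mm}

We finally return to the problem which motivates Bubboloni and Gori (2018), that of ranking the teams of a round-robin competition before its end. A temporary leader should not be a team that is already mathematically eliminated, especially if the season may be stopped early (Csat\'o, 2020). In other words, it should be a possible winner in the sense of Schwartz (1966) and Aziz et al. (2015). We prove that the flow network method has this property, and that the leader can even keep its whole lead (Theorem \ref{leader}). The proof refines a counting argument of Lov\'asz (1973). A league table should also be transitive, and we show how to make both methods transitive without removing the incentive to win (Theorem \ref{table}).

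\section{Networks}

Let $\mathbb{K}$ be either $\mathbb{N}_0=\{0,1,2,\ldots\}$ or $[0,\infty)$, and fix an infinite set of potential teams. A \emph{network} is a triple $N=(V,A,c)$, where $V$ is a finite set of $n\ge 2$ teams, called vertices, $A$ is the set of ordered pairs of distinct vertices, called arcs, and $c:A\to\mathbb{K}$. The capacity $c(x,y)$ is the number of wins of $x$ over $y$. When we describe a network by listing some arcs, the other arcs have capacity $0$, and to delete an arc means to give it capacity $0$. We set
\[
o(x)=\sum_{y\neq x}c(x,y),\qquad i(x)=\sum_{y\neq x}c(y,x),\qquad m(x,y)=c(x,y)+c(y,x).
\]
The network is \emph{$k$-balanced} if $m(x,y)=k$ for all $(x,y)\in A$, and balanced if it is $k$-balanced for some $k$.

A \emph{path} from $x$ to $y$ is a sequence of distinct vertices, starting at $x$ and ending at $y$, in which the arc from each vertex to the next has positive capacity. We denote by $N_{xy}$ the set of arcs, together with their capacities, which lie on some path from $x$ to $y$. Note that $N_{xy}$ does not depend on the arcs entering $x$ or leaving $y$. A \emph{cut} from $x$ to $y$ is a set $S\subseteq V$ with $x\in S$ and $y\notin S$.

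Two networks are \emph{compatible} at $\{u,v\}$ if $u$ and $v$ are their only common vertices and no arc has positive capacity in both. If $N$ and $N'$ have no arc of positive capacity in common, we denote by $N\cup N'$ the network formed by the vertices and the arcs of both.

A function $\vartheta:A\to\mathbb{R}$ satisfies the \emph{Gomory-Hu condition} (Gomory and Hu, 1961) if $\vartheta_{xz}\ge\min\{\vartheta_{xy},\vartheta_{yz}\}$ for all distinct $x,y,z\in V$. A relation is \emph{quasi-transitive} if its strict part is transitive. We use the following result, which is Proposition 2 in Bubboloni and Gori (2018) and goes back to Schulze (2011).

\begin{proposition}\label{known}
If $\vartheta$ satisfies the Gomory-Hu condition, then the reflexive relation which contains $(x,y)\in A$ exactly when $\vartheta_{xy}\ge\vartheta_{yx}$ is complete and quasi-transitive.
\end{proposition}

\section{Network methods}

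A \emph{network method} associates with every network $N$ a relation $\succeq_N$ on its vertices. We write $\succ_N$ and $\sim_N$ for the strict and the symmetric part, and omit $N$ when it is clear. Given $a,b\in\mathbb{K}$, we say that \emph{$x$ and $y$ compare as $a$ and $b$} if $x\succeq y$ is equivalent to $a\ge b$ and $y\succeq x$ is equivalent to $b\ge a$. A network method is
\begin{itemize}
\item \emph{neutral} if renaming the vertices of a network renames its relation accordingly;
\item \emph{faithful} if, in every network with only two vertices $x$ and $y$, these compare as $c(x,y)$ and $c(y,x)$;
\item \emph{monotonic} if $x\succeq y$ is preserved when capacities of arcs leaving $x$ are increased and capacities of arcs entering $x$ are decreased;
\item \emph{local} if the comparison between $x$ and $y$ is the same in any two networks $N$ and $N'$ which contain them and satisfy $N_{xy}=N'_{xy}$ and $N_{yx}=N'_{yx}$;
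\item \emph{reducible} if, for every network $N$ and distinct vertices $u,v$ of $N$, there is a network $H$ with vertex set $\{u,v\}$ such that, for every $N'$ compatible at $\{u,v\}$ with both $N$ and $H$, the relations associated with $N\cup N'$ and $H\cup N'$ agree on the vertices of $N'$. We call $H$ a \emph{reduction} of $N$ to $\{u,v\}$.
\end{itemize}
We call a network method \emph{admissible} if it has these five properties and its relations are complete and quasi-transitive. We call it \emph{homogeneous} if multiplying all the capacities by any positive $\alpha\in\mathbb{K}$ does not change the relation.

\section{Definition of the cut network methods}

An \emph{addition} is a binary operation $\oplus$ on $\mathbb{K}$ which is commutative, associative, nondecreasing in each argument, and has $0$ as neutral element. Given a network, $S\subseteq V$ and $(x,y)\in A$, set
\[
c^\oplus(S)=\bigoplus_{p\in S,\,q\notin S}c(p,q),\qquad \varphi^\oplus_{xy}=\min\{c^\oplus(S): S\mbox{ is a cut from $x$ to $y$}\},
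\]
an empty sum being $0$. In the \emph{cut network method} $\mathfrak{F}^\oplus$, distinct vertices $x$ and $y$ compare as $\varphi^\oplus_{xy}$ and $\varphi^\oplus_{yx}$, and every vertex is tied with itself.

For the usual sum we drop the superscript. By the Maxflow-Mincut Theorem, $\varphi_{xy}$ is the maximum flow value from $x$ to $y$, so $\mathfrak{F}$ is the \emph{flow network method}.

The \emph{Schulze network method} $\mathfrak{S}$ compares $s_{xy}$ and $s_{yx}$, where $s_{xy}$ is the maximum, over the paths from $x$ to $y$, of the smallest capacity on the path, and is $0$ if there is no path. Every such path leaves every cut from $x$ to $y$. Moreover, the vertices reachable from $x$ through arcs of capacity greater than $s_{xy}$ form a cut from $x$ to $y$. Hence $s_{xy}=\varphi^{\max}_{xy}$ and $\mathfrak{S}=\mathfrak{F}^{\max}$.

\begin{proposition}\label{easy}
Every cut network method is admissible.
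\end{proposition}

\begin{proof}
Neutrality and faithfulness are clear. A cut from $x$ to $z$ is a cut from $x$ to $y$ or a cut from $y$ to $z$. Thus $\varphi^\oplus$ satisfies the Gomory-Hu condition, and Proposition \ref{known} applies. Monotonicity holds because $\varphi^\oplus_{xy}$ is nondecreasing in all the capacities and does not depend on the arcs entering $x$ or leaving $y$.

The arcs leaving a cut from $x$ to $y$ meet every path from $x$ to $y$. Conversely, if a set $F$ of arcs meets all those paths, the vertices reachable from $x$ without using $F$ form a cut, and all the arcs of positive capacity leaving it belong to $F$. Thus $\varphi^\oplus_{xy}$ is the least $\oplus$-sum of the capacities of a set of arcs meeting every path from $x$ to $y$. It therefore depends only on $N_{xy}$, which gives locality.

For reducibility, give $(u,v)$ and $(v,u)$ in $H$ the capacities $\varphi^\oplus_{uv}$ and $\varphi^\oplus_{vu}$ computed in $N$. The capacity of a cut in $N\cup N'$ is the $\oplus$-sum of the contributions of $N$ and $N'$. Fix the cut on the vertices of $N'$ and minimize the contribution of $N$. The minimum is $0$ if $u$ and $v$ are on the same side, $\varphi^\oplus_{uv}$ if only $u$ is in the cut, and $\varphi^\oplus_{vu}$ if only $v$ is. In each case this is the contribution of $H$.
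\end{proof}

Our main result is the converse.

\begin{theorem}\label{main}
A network method is admissible if and only if it equals $\mathfrak{F}^\oplus$ for some addition $\oplus$. The addition is unique.
\end{theorem}

\section{Counting indirect wins}

This section contains the proof of Theorem \ref{main}. Throughout it, an admissible network method is fixed. We first attach a number to every ordered pair of vertices, then compute it for networks in series and in parallel, and finally for all networks.

\subsection{The number of indirect wins}

\begin{lemma}\label{zero}
If $N$ has no path from $v$ to $u$, then $(v,u)$ has capacity $0$ in every reduction $H$ of $N$ to $\{u,v\}$.
\end{lemma}

\begin{proof}
Let $u',v'$ be new vertices and let $N'$ consist of the arcs $(v',v)$ and $(u,u')$, of capacity $1$. In $N\cup N'$ no path joins $v'$ and $u'$ in either direction, so $v'\sim u'$ by locality and faithfulness. The same then holds in $H\cup N'$.

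Assume that $(v,u)$ has positive capacity in $H$. By locality, $v'\sim u'$ still holds after deleting $(u,v)$ from $H\cup N'$, which leaves just the path $v'vuu'$. But in that network locality and faithfulness give $v'\succ v\succ u\succ u'$, against quasi-transitivity.
\end{proof}

Given $a,b\in\mathbb{K}$, consider the network on three vertices with $c(u,w)=a$ and $c(w,v)=b$. Choose a reduction of it to $\{u,v\}$, and denote by $a*b$ the capacity of $(u,v)$ in that reduction. By Lemma \ref{zero} the opposite arc has capacity $0$, and $a*0=0*a=0$. We can therefore apply reducibility with $N'$ equal to the single arc $(v,u)$. Using faithfulness and neutrality, we get
\begin{equation}\label{triangle}
\begin{array}{c}
\mbox{in the network with arcs $(u,w),(w,v),(v,u)$ of capacities $a,b,t$,}\\
\mbox{$u$ and $v$ compare as $a*b$ and $t$.}
\end{array}
\end{equation}
When $a=b=t$ this applies to all three pairs of vertices. Since there is no cycle of strict preferences, we have
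\begin{equation}\label{idem}
a*a=a.
\end{equation}

\begin{lemma}\label{theta}
The arc $(u,v)$ has the same capacity, denoted by $\vartheta^N_{uv}$, in all the reductions of $N$ to $\{u,v\}$. Moreover:
\begin{itemize}
\item[(i)] $u$ and $v$ compare in $N$ as $\vartheta^N_{uv}$ and $\vartheta^N_{vu}$;
\item[(ii)] $\vartheta^N_{uv}$ depends only on $N_{uv}$;
\item[(iii)] if $H$ is the reduction of $N$ to $\{u,v\}$ and $N'$ is compatible at $\{u,v\}$ with both, then $\vartheta^{N\cup N'}_{xy}=\vartheta^{H\cup N'}_{xy}$ for all distinct vertices $x,y$ of $N'$;
\item[(iv)] $\vartheta^N_{uv}$ is nondecreasing in the capacities of the arcs leaving $u$ and of the arcs entering $v$.
\end{itemize}
\end{lemma}

\begin{proof}
For $g,t\in\mathbb{K}$, add to $N$ a new vertex $w$ with $c(w,u)=g$ and $c(v,w)=t$. Call \emph{tests} of $(N,u,v)$ the comparisons of $w$ with $v$ and of $u$ with $w$ in all these networks. Let $(u,v)$ have capacity $e$ in some reduction of $N$. The tests do not change if $N$ is replaced by that reduction. By locality, they do not change if $(v,u)$ is then deleted. So, by \eqref{triangle}, $w$ and $v$ compare as $g*e$ and $t$, while $u$ and $w$ compare as $e*t$ and $g$.

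The tests thus determine $g*e$ and $e*t$ for all $g$ and $t$. If $e'$ gives the same values, then \eqref{idem} yields
\[
e=e*e=e*e'=e'*e'=e'.
\]
Hence the tests determine $e$, which proves the first assertion.

For $(i)$, apply reducibility with $N'$ the network on $\{u,v\}$ with zero capacities. By locality the tests depend only on $N_{uv}$, which gives $(ii)$. Attaching the vertex $w$ to $x$ and $y$ keeps $N'$ compatible with $N$ and $H$. So $(N\cup N',x,y)$ and $(H\cup N',x,y)$ have the same tests, which gives $(iii)$.

To prove $(iv)$ we may, by $(ii)$, delete all the arcs entering $u$. By Lemma \ref{zero} and reducibility, if we then give $(v,u)$ capacity $t$, the vertices $u$ and $v$ compare as $\vartheta_{uv}$ and $t$. Let $e$ and $e'$ be the values of $\vartheta_{uv}$ before and after one capacity is increased. If the arc leaves $u$, take $t=e$. Then $u\succeq v$ before the increase and, by monotonicity, after it, so $e'\ge e$. If the arc enters $v$, take $t=e'$. Then $v\succeq u$ after the increase and, by monotonicity, before it, so again $e'\ge e$.
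\end{proof}

By neutrality, $\vartheta$ does not depend on the names of the vertices. On a network with two vertices it equals $c$, since that network is a reduction of itself. Two consequences of Lemma \ref{theta}$(iii)$ will be used repeatedly.

First, let $N$ and $N'$ have only the vertex $w$ in common, and let $x$ and $y$ be further vertices of $N$ and $N'$ respectively. Reducing $N$ to $\{x,w\}$ and $N'$ to $\{w,y\}$, and then using Lemma \ref{theta}$(ii)$, we get
\begin{equation}\label{series}
\vartheta^{N\cup N'}_{xy}=\vartheta^N_{xw}*\vartheta^{N'}_{wy}.
\end{equation}
Applied to a path with three arcs, this shows that $*$ is associative.

Second, by \eqref{idem}, an arc $(u,v)$ of capacity $a$ can be \emph{subdivided}, that is, replaced by two arcs $(u,w),(w,v)$ of capacity $a$ through a new vertex, without changing $\vartheta$ on the old vertices.

\subsection{The weakest link and the Gomory-Hu condition}

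\begin{lemma}\label{min}
For all $a,b\in\mathbb{K}$, $a*b=\min\{a,b\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{theta}$(iv)$, $*$ is nondecreasing in each argument. With \eqref{idem}, this gives $\min\{a,b\}\le a*b\le\max\{a,b\}$. Next,
\begin{equation}\label{strict}
a>a'\mbox{ and }b>b'\quad\mbox{imply}\quad a*b>b'*a'.
\end{equation}
Indeed, if $c(x,w)=a$, $c(w,x)=a'$, $c(w,y)=b$ and $c(y,w)=b'$, then $x\succ w\succ y$. Hence $x\succ y$, and \eqref{series} applies.

Assume by contradiction that there are $0<a<b$ with $a*b>a$ or $b*a>a$. We claim that
\begin{equation}\label{absorb}
\mbox{there is $g>a$ such that }a*g=g*a=g.
\end{equation}
The properties of $*$ found so far also hold for the operation with the arguments exchanged, so in proving the claim we may assume that $e=a*b>a$. Then $a*e=e$. Let $h=(e+1)*e$, so that $h*e=h$. By \eqref{strict}, $h>a*e=e$. Now $(h*a)*e=h*e=h$. As $e<h$, this forces $h*a\ge h$, so $h*a=h$. Then $g=e*h\ge e$ satisfies \eqref{absorb}.

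Consider now the network on five vertices with
\[
c(x,p)=c(p,q)=c(q,z)=g,\qquad c(z,p)=c(p,y)=c(y,q)=c(q,x)=a.
\]
The only paths between $x$ and $y$ are $xpy$ and $yqx$, and the only paths between $y$ and $z$ are $yqz$ and $zpy$. Thus $\vartheta_{xy}=\vartheta_{yz}=g$ and $\vartheta_{yx}=\vartheta_{zy}=a$, so $x\succ y\succ z$.

Let $\ell=\vartheta_{pq}$. Since deleting $(p,y)$ would leave $pq$ as the only path from $p$ to $q$, Lemma \ref{theta}$(iv)$ gives $\ell\ge g$. In particular $\ell\ge g*\ell*g$. By Lemma \ref{theta}$(ii)$, \eqref{series} and \eqref{absorb},
\[
\vartheta_{zx}=a*\ell*a\ge a*(g*\ell*g)*a=g*\ell*g=\vartheta_{xz}.
\]
Hence $z\succeq x$, against quasi-transitivity.
\end{proof}

Proposition \ref{known} says that the Gomory-Hu condition is sufficient for quasi-transitivity. For an admissible method it is also necessary.

\begin{lemma}\label{gh}
For every network $N$, $\vartheta^N$ satisfies the Gomory-Hu condition.
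\end{lemma}

\begin{proof}
Assume that $t=\vartheta^N_{xz}<\min\{\vartheta^N_{xy},\vartheta^N_{yz}\}$. Add two new vertices $x',z'$ with $c(x',x)=c(z,z')=t+1$ and $c(z',x')=t$. In the new network, Lemma \ref{theta}$(ii)$, \eqref{series} and Lemma \ref{min} give
\[
\begin{array}{ll}
\vartheta_{x'y}=\min\{t+1,\vartheta^N_{xy}\}>t,\qquad&\vartheta_{yx'}=\min\{\vartheta^N_{yz},t+1,t\}=t,\\[1mm]
\vartheta_{yz'}=\min\{\vartheta^N_{yz},t+1\}>t,&\vartheta_{z'y}=\min\{t,t+1,\vartheta^N_{xy}\}=t,\\[1mm]
\vartheta_{x'z'}=\min\{t+1,\vartheta^N_{xz}\}=t,&\vartheta_{z'x'}=t.
\end{array}
\]
So $x'\succ y\succ z'$ and $x'\sim z'$, against quasi-transitivity.
\end{proof}

\subsection{Minimum cuts}

Let $P(a,b)$ be the network on four vertices with $c(u,w)=c(w,v)=a$ and $c(u,w')=c(w',v)=b$, and define $a\oplus b=\vartheta^{P(a,b)}_{uv}$.

\begin{lemma}\label{parallel}
The operation $\oplus$ is an addition. If $N^-$ is obtained from $N$ by deleting $(u,v)$, then $\vartheta^N_{uv}=c(u,v)\oplus\vartheta^{N^-}_{uv}$. In particular, $\vartheta^N_{uv}\ge c(u,v)$.
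\end{lemma}

\begin{proof}
Starting from $N$, subdivide $(u,v)$, replace $N^-$ by its reduction to $\{u,v\}$, delete $(v,u)$, and subdivide the new arc $(u,v)$. None of these steps changes $\vartheta_{uv}$, and the result is $P(c(u,v),\vartheta^{N^-}_{uv})$. This proves the formula.

The operation is commutative by neutrality and nondecreasing by Lemma \ref{theta}$(iv)$, and $a\oplus0=a*a=a$. Finally, join $u$ to $v$ by three subdivided arcs of capacities $a,b,e$. Reducing the first two to a single arc and applying the formula, we get $\vartheta_{uv}=(a\oplus b)\oplus e$. Reducing the last two, we get $\vartheta_{uv}=(b\oplus e)\oplus a$. So $\oplus$ is associative.
\end{proof}

Most networks cannot be built by joining arcs in series and in parallel. To deal with them, we tie every vertex closely to $x$ or to $y$. We say that a cut $S$ from $x$ to $y$ is \emph{$K$-anchored} if the arcs in both directions between $x$ and each vertex of $S\setminus\{x\}$, and between $y$ and each vertex of $V\setminus(S\cup\{y\})$, have capacity at least $K$.

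\begin{lemma}\label{anchored}
If $S$ is a $K$-anchored cut from $x$ to $y$ and $c^\oplus(S)<K$, then $\vartheta_{pq}=c^\oplus(S)$ for all $p\in S$ and $q\notin S$.
\end{lemma}

\begin{proof}
For $p\in S\setminus\{x\}$, Lemma \ref{parallel} gives $\vartheta_{px},\vartheta_{xp}\ge K$. By Lemma \ref{gh}, $\min\{K,\vartheta_{pq}\}=\min\{K,\vartheta_{xq}\}$ for every $q\notin S$. Arguing in the same way on the other side, we see that $\min\{K,\vartheta_{pq}\}$ is the same for all $p\in S$ and $q\notin S$. It is then enough to prove the equality for one such pair.

We use induction on the number of arcs of positive capacity leaving $S$. If there is none, apply Lemma \ref{zero}. Otherwise let $(p,q)$ be one of them. The hypotheses still hold after deleting it, so Lemma \ref{parallel} and the inductive hypothesis give $\vartheta_{pq}=c^\oplus(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
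One implication is Proposition \ref{easy}. For the other, by Lemma \ref{theta}$(i)$, we have to prove that $\vartheta^N_{xy}=\varphi^\oplus_{xy}$. Let $t=\vartheta^N_{xy}$, and choose $K\in\mathbb{K}$ greater than $t$ and than $c^\oplus(S)$ for all $S\subseteq V$. Then $K$ exceeds every capacity. To \emph{raise} an arc means to give it capacity $K$.

Let $S$ be a cut from $x$ to $y$, and raise the arcs needed to make it $K$-anchored. This does not change $c^\oplus(S)$. By Lemma \ref{theta}$(ii)$ and $(iv)$, it does not decrease $\vartheta_{xy}$. So Lemma \ref{anchored} gives $t\le c^\oplus(S)$.

It remains to find a cut with $c^\oplus(S)\le t$. Raise all the arcs entering $x$ and all the arcs leaving $y$, which does not change $\vartheta_{xy}$. Then consider the vertices $z\notin\{x,y\}$ one at a time, maintaining the inequality $\vartheta_{xy}\le t$. By Lemma \ref{gh}, in the current network $\vartheta_{xz}\le t$ or $\vartheta_{zy}\le t$.
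\begin{itemize}
\item If $\vartheta_{xz}\le t$, raise $(z,y)$. This arc leaves $z$, so $\vartheta_{xz}$ does not change. In the new network $t\ge\vartheta_{xz}\ge\min\{\vartheta_{xy},\vartheta_{yz}\}$ and $\vartheta_{yz}\ge K>t$. Hence $\vartheta_{xy}\le t$.
\item Otherwise $\vartheta_{zy}\le t$, and we raise $(x,z)$. This arc enters $z$, so $\vartheta_{zy}$ does not change. Now $t\ge\vartheta_{zy}\ge\min\{\vartheta_{zx},\vartheta_{xy}\}$ and $\vartheta_{zx}\ge K>t$. Hence $\vartheta_{xy}\le t$.
\end{itemize}
Let $S$ consist of $x$ and of the vertices for which the second case occurred. In the final network $S$ is a $K$-anchored cut from $x$ to $y$, and no raised arc leaves it. By Lemma \ref{anchored}, its capacity in $N$ satisfies $c^\oplus(S)=\vartheta_{xy}\le t$.

For uniqueness, let $Q(a,b,t)$ be $P(a,b)$ with $(v,u)$ given capacity $t$. For any addition $\oplus$, the method $\mathfrak{F}^\oplus$ ties $u$ and $v$ in $Q(a,b,t)$ if and only if $t=a\oplus b$.
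\end{proof}

\section{The flow and the Schulze network methods}

There are many additions, for instance $a\oplus b=a+b+ab$. Homogeneity removes nearly all of them. The solution of the functional equation below is classical (compare Bohnenblust, 1940, and Erd\H{o}s, 1946). We include the argument because we need it on $\mathbb{N}_0$.

\begin{theorem}\label{two}
\begin{itemize}
\item[(i)] If $\mathbb{K}=\mathbb{N}_0$, there are exactly two admissible and homogeneous network methods: the flow network method and the Schulze network method.
\item[(ii)] If $\mathbb{K}=[0,\infty)$, the admissible and homogeneous network methods are the Schulze network method and, for each real $p>0$, the flow network method applied to the capacities $c(x,y)^p$.
\end{itemize}
\end{theorem}

\begin{proof}
The listed methods are homogeneous. They are the cut network methods of the additions $\max\{a,b\}$ and $(a^p+b^p)^{1/p}$, so they are admissible and distinct.

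Conversely, by Theorem \ref{main}, consider a homogeneous $\mathfrak{F}^\oplus$. Multiplying the capacities of $Q(a,b,a\oplus b)$ by a positive $\alpha\in\mathbb{K}$, we get $(\alpha a)\oplus(\alpha b)=\alpha(a\oplus b)$. Let $f(j)$ be the $\oplus$-sum of $j$ copies of $1$. Then $f$ is nondecreasing, $f(j)\oplus f(l)=f(j+l)$ and $f(jl)=f(j)f(l)$. Write $f(2)=2^s$, where $s\ge 0$. If $2^h\le j^r<2^{h+1}$, then $2^{hs}\le f(j)^r\le 2^{(h+1)s}$. Letting $r\to\infty$ gives $f(j)=j^s$ for all $j\ge 1$.

If $s=0$, then $a\oplus a=a$ for all $a$. For $b\le a$ we get $a\le a\oplus b\le a\oplus a=a$, so $\oplus$ is the maximum.

If $s>0$, let $p=1/s$. Given $a,b\in\mathbb{K}$ and a positive integer $\alpha$, let $j$ and $l$ be the integer parts of $(\alpha a)^p$ and $(\alpha b)^p$. Then
\[
(j+l)^s=f(j)\oplus f(l)\le\alpha(a\oplus b)\le f(j+1)\oplus f(l+1)=(j+l+2)^s.
\]
Dividing by $\alpha$ and letting $\alpha\to\infty$ gives $a\oplus b=(a^p+b^p)^{1/p}$. This proves $(ii)$.

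If $\mathbb{K}=\mathbb{N}_0$, the function $\psi(a)=(a^p+1)^{1/p}-a$ must be integer valued on the integers. Its derivative $(1+a^{-p})^{1/p-1}-1$ tends to $0$ as $a\to\infty$, and it never vanishes if $p\neq1$. In that case $0<|\psi(a+1)-\psi(a)|<1$ for large $a$, which is impossible. Hence $p=1$.
\end{proof}

Each of the two methods can also be isolated without homogeneity. To \emph{duplicate} a vertex $z$ means to add a vertex which has no matches with $z$ and has the same results as $z$ against every other vertex.

\begin{corollary}\label{single}
\begin{itemize}
\item[(i)] The flow network method is the only admissible network method which ranks by the number of wins on balanced networks.
\item[(ii)] The Schulze network method is the only admissible network method in which duplicating a vertex never changes the comparison between two other vertices.
\end{itemize}
\end{corollary}

\begin{proof}
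$(i)$ In a $k$-balanced network
\begin{equation}\label{balanced}
c(S)=\sum_{z\in S}o(z)-k\binom{|S|}{2}.
\end{equation}
Exchanging $x$ and $y$ in each cut gives the known identity $\varphi_{xy}-\varphi_{yx}=o(x)-o(y)$, so $\mathfrak{F}$ has the property. Conversely, consider the $(2a+b)$-balanced network on $\{x,y,z\}$ with $c(x,y)=a$, $c(x,z)=b$ and $c(y,z)=0$. Here $o(x)=o(y)$, while $\varphi^\oplus_{xy}=a\oplus b$ and $\varphi^\oplus_{yx}=a+b$. So $\oplus$ is the usual sum.

$(ii)$ A path through the duplicate gives a walk through the original vertex with the same capacities, so $\mathfrak{S}$ has the property. Conversely, $Q(a,a,a)$ is obtained by duplicating a vertex in a directed triangle with all capacities equal to $a$. Hence $a\oplus a=a$, and $\oplus$ is the maximum.
\end{proof}

The method which always ties all the teams is admissible except for faithfulness, and the one which compares $c(x,y)$ with $c(y,x)$ is admissible except for quasi-transitivity. On $\mathbb{N}_0$, the flow network method applied to the squared capacities is admissible except for reducibility. All three are homogeneous. We do not claim that the remaining assumptions are independent. In particular, we do not know whether locality can be omitted from Theorem \ref{two}$(i)$.

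\section{Temporary rankings}

In this section $\mathbb{K}=\mathbb{N}_0$. We use the standard inequality $c(S\cap T)+c(S\cup T)\le c(S)+c(T)$. It implies that the minimum cuts from one vertex to another are closed under union and intersection. The smallest and the largest of them can be read off from a maximum flow (Picard and Queyranne, 1980).

\subsection{The leader can still win}

A network with $m(x,y)\le k$ for all $(x,y)\in A$ describes a stage of a competition in which any two teams are to meet $k$ times. Its \emph{completions} are the $k$-balanced networks obtained from it by increasing capacities. Define the \emph{lead} of a team $x$ by
\[
\delta(x)=\min_{z\neq x}(\varphi_{xz}-\varphi_{zx}).
\]
The maxima of the flow relation are the teams with $\delta(x)\ge0$. We set $d(x)=o(x)-i(x)$. The next lemma holds for every network.

\begin{lemma}\label{dominate}
Let $x\neq y$. If $\delta(x)\ge0$ and $m(x,z)\ge m(y,z)$ for all $z\notin\{x,y\}$, then $d(x)-d(y)\ge2\delta(x)$.
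\end{lemma}

\begin{proof}
For $z\neq x$, let $S_z$ be the largest minimum cut from $z$ to $x$. If $z\in S_w$, then $c(S_z\cap S_w)\ge c(S_z)$, hence $c(S_z\cup S_w)\le c(S_w)$, and so $S_z\subseteq S_w$.

Let $T_1,\ldots,T_r$ be the distinct sets which are maximal under inclusion among the $S_z$. They cover $V\setminus\{x\}$. Choose $z_j$ with $T_j=S_{z_j}$, taking $z_j=y$ if $T_j=S_y$, and let $P=S_y\setminus\{y\}$. By the previous paragraph, $z_j$ belongs to
\[
B_j=T_j\setminus\Big(P\cup\bigcup_{l\neq j}T_l\Big).
\]
Therefore $c(V\setminus B_j)\ge\varphi_{xz_j}\ge c(T_j)+\delta(x)$.

The sets $B_j$ are disjoint. An arc entering $B_j$ leaves $P\cup\{x\}$ or leaves some $T_l$ with $l\neq j$. An arc entering $x$ leaves some $T_l$ and enters no $B_j$. Hence
\[
\sum_j c(V\setminus B_j)+i(x)\le c(P\cup\{x\})+\sum_j c(T_j).
\]
It follows that $c(P\cup\{x\})-i(x)\ge r\delta(x)\ge\delta(x)$. On the other hand, $c(P\cup\{y\})=\varphi_{yx}\le\varphi_{xy}-\delta(x)\le i(y)-\delta(x)$. Finally, for $v\in\{x,y\}$,
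\[
d(v)=c(P\cup\{v\})-i(v)-c(P)+\sum_{z\in P}m(v,z).
\]
Subtracting the identity for $y$ from the one for $x$ completes the proof.
\end{proof}

\begin{theorem}\label{leader}
Let $N$ satisfy $m(u,v)\le k$ for all $(u,v)\in A$, and let $x$ be a maximum of the flow relation of $N$. Then $N$ has a completion in which $x$ has at least $\delta(x)$ more wins than every other team.
\end{theorem}

\begin{proof}
Let $x$ win all its remaining matches. This does not decrease any $\varphi_{xz}$ and does not change any $\varphi_{zx}$, so we may assume that $x$ has no match left. If $y\neq x$ has $r(y)$ matches left, then
\[
d(x)=k(n-1)-2i(x),\qquad d(y)=k(n-1)-r(y)-2i(y).
\]
By Lemma \ref{dominate} and integrality, $i(y)+\lfloor r(y)/2\rfloor\ge i(x)+\delta(x)$.

Regard the remaining matches as a multigraph, join its vertices of odd degree to an extra vertex, and orient each component along an Euler tour. Deciding the matches accordingly, every $y$ loses at least $\lfloor r(y)/2\rfloor$ of them. It then ends with at least $\delta(x)$ more losses than $x$, out of the same number of matches.
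\end{proof}

\begin{example}
{\rm The Schulze network method does not have this property. Let $k=5$, let $\textsc{a}$ beat both $\textsc{b}$ and $\textsc{c}$ by $3$ to $2$, and let $\textsc{b}$ beat $\textsc{c}$ by $5$ to $0$. Its only maximum is $\textsc{a}$, which has finished with fewer wins than $\textsc{b}$.

Moreover, no neutral, complete and quasi-transitive method gives the same guarantee for every choice of the best two teams. Let $k=1$ and let the matches played form the directed cycle $\textsc{abcda}$. By symmetry all the teams are tied, so $\{\textsc{a},\textsc{c}\}$ is such a choice. Yet in every completion one of $\textsc{a},\textsc{c}$ has one win and one of $\textsc{b},\textsc{d}$ has two.}
\end{example}

\subsection{A transitive refinement}

A network method \emph{refines} another if it keeps all its strict preferences. An obvious transitive refinement of $\mathfrak{F}$ ranks each team by the number of teams strictly below it minus the number of those strictly above it. That method is not monotonic. If $c(x,y)=c(y,x)=1$ and $c(z,x)=2$, it ties $x$ and $y$, but after a win of $x$ over $z$ it puts $y$ above $x$.

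We use instead the position of each team in the minimum cuts. For $(p,q)\in A$, let $\sigma_{pq}(x)$ be $1$ if $x$ belongs to no minimum cut from $p$ to $q$, $-1$ if it belongs to all of them, and $0$ otherwise. Let $\varepsilon=1/(2n^2)$, and let $\mathfrak{T}$ be the network method which ranks the teams by
\[
\rho(x)=\sum_{(p,q)\in A}\varepsilon^{\varphi_{pq}}\sigma_{pq}(x).
\]

\begin{theorem}\label{table}
The transitive method $\mathfrak{T}$ refines the flow network method. It is neutral, homogeneous, monotonic and computable in polynomial time, and it ranks by the number of wins on balanced networks. Applied to the capacities $n^{2c(x,y)}$, it gives a neutral, monotonic and transitive refinement of the Schulze network method.
\end{theorem}

\begin{proof}
Neutrality is clear. Write $\rho(x)-\rho(y)$ as a polynomial in $\varepsilon$. Its coefficients are integers whose absolute values add up to less than $2n^2$, so its sign is that of the nonzero coefficient of lowest degree. This gives homogeneity, and shows that $n(n-1)$ maximum flow computations suffice. We shall use the following fact:
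\begin{equation}\label{contain}
\mbox{if every minimum cut from $p$ to $q$ containing $x$ contains $y$, then }\sigma_{pq}(x)\ge\sigma_{pq}(y).
\end{equation}

Let $\varphi_{xy}>\varphi_{yx}$. Then \eqref{contain} applies whenever $\varphi_{pq}\le\varphi_{yx}$, and the inequality is strict for $(p,q)=(y,x)$. So $\rho(x)>\rho(y)$, and $\mathfrak{T}$ refines $\mathfrak{F}$. If $N$ is balanced and $o(x)=o(y)$, then by \eqref{balanced} exchanging $x$ and $y$ preserves the capacities of all the cuts, so $\rho(x)=\rho(y)$. With Corollary \ref{single}$(i)$, this proves the statement on balanced networks.

Reversing all the arcs replaces the minimum cuts by their complements and $\rho$ by $-\rho$, and it turns losses into wins. For monotonicity it is therefore enough to increase some $c(x,z)$ by $1$ and to show that no term $\varepsilon^{\varphi_{pq}}(\sigma_{pq}(x)-\sigma_{pq}(y))$ decreases. Fix $(p,q)$, and call \emph{old} and \emph{new} the minimum cuts from $p$ to $q$ before and after the change.

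Assume first that some old cut is not left by $(x,z)$. Then $\varphi_{pq}$ does not change, and the new cuts are the old ones not left by $(x,z)$. All the old cuts avoiding $x$ are new, so $\sigma_{pq}(x)$ does not decrease. The value $\sigma_{pq}(y)$ can increase only from $0$ to $1$. In that case the largest old cut contains $y$ and is not new, so it contains $x$ and not $z$. Then no old cut contains $z$, no new cut contains $x$, and $\sigma_{pq}(x)$ increases too.

Assume next that every old cut contains $x$ and not $z$. Then $\varphi_{pq}$ increases by $1$, and every old cut is new. If some old cut avoids $y$, the term was at most $-\varepsilon^{\varphi_{pq}}$ and becomes at least $-2\varepsilon^{\varphi_{pq}+1}$, which is larger. Otherwise the term was $0$. Let $S$ be old and let $S'$ be a new cut containing $x$. Then $S\cap S'$ is new and is left by $(x,z)$. It is therefore old, and so it contains $y$. By \eqref{contain}, the term is now nonnegative.

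Finally, fewer than $n^2$ arcs leave any cut. So the maximum flow value from $x$ to $y$ for the capacities $n^{2c}$ is at least $n^{2s_{xy}}$ and less than $n^{2(s_{xy}+1)}$. Every strict preference of $\mathfrak{S}$ is thus a strict preference of $\mathfrak{F}$, and hence of $\mathfrak{T}$, in the transformed network. Neutrality and monotonicity are preserved because the same increasing function is applied to all the capacities.
\end{proof}

Every team ranked first by $\mathfrak{T}$ is a maximum of the flow relation. By Theorem \ref{leader}, at any stage of a round-robin competition $\mathfrak{T}$ therefore gives a league table whose leaders can still finish first.

\vspace{10mm}
\noindent {\Large{\bf References}}
\vspace{2mm}

\begingroup
\parindent=0pt
\parskip=2mm

Aziz, H., Brill, M., Fischer, F., Harrenstein, P., Lang, J., Seedig, H.G., 2015. Possible and necessary winners of partial tournaments. Journal of Artificial Intelligence Research 54, 493-534.

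Belkin, A.R., Gvozdik, A.A., 1989. The flow model for ranking objects. Problems of Cybernetics, Decision Making and Analysis of Expert Information, Moscow, 109-117 (in Russian).

Bohnenblust, F., 1940. An axiomatic characterization of $L_p$-spaces. Duke Mathematical Journal 6, 627-640.

Bouyssou, D., 1992. Ranking methods based on valued preference relations: a characterization of the net flow method. European Journal of Operational Research 60, 61-67.

Bubboloni, D., Gori, M., 2018. The flow network method. Social Choice and Welfare 51, 621-656. Numbering as in arXiv:1606.03898.

Bubboloni, D., Gori, M., 2022. A generalization to networks of Young's characterization of the Borda rule. arXiv:2211.06626.

Csat\'o, L., 2020. Coronavirus and sports leagues: obtaining a fair ranking when the season cannot resume. arXiv:2005.02280.

Erd\H{o}s, P., 1946. On the distribution function of additive functions. Annals of Mathematics 47, 1-20.

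Gomory, R.E., Hu, T.C., 1961. Multi-terminal network flows. Journal of the Society for Industrial and Applied Mathematics 9, 551-570.

Gonz\'alez-D\'iaz, J., Hendrickx, R., Lohmann, E., 2014. Paired comparisons analysis: an axiomatic approach to ranking methods. Social Choice and Welfare 42, 139-169.

Gurvich, V., 2010. Metric and ultrametric spaces of resistances. Discrete Applied Mathematics 158, 1496-1505.

Gvozdik, A.A., 1987. Flow interpretation of the tournament model for ranking. Abstracts of the VI-th Moscow Conference of young scientists on cybernetics and computing, p. 56 (in Russian).

Hartmann, M., Schneider, M.H., 1993. Flow symmetry and algebraic flows. ZOR - Methods and Models of Operations Research 38, 261-267.

Lov\'asz, L., 1973. Connectivity in digraphs. Journal of Combinatorial Theory (B) 15, 174-177.

Picard, J.-C., Queyranne, M., 1980. On the structure of all minimum cuts in a network and applications. Mathematical Programming Study 13, 8-16.

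Schulze, M., 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36, 267-303.

Schwartz, B.L., 1966. Possible winners in partially completed tournaments. SIAM Review 8, 302-308.

Slutzki, G., Volij, O., 2006. Scoring of web pages and tournaments - axiomatizations. Social Choice and Welfare 26, 75-92.

van den Brink, R., Gilles, R.P., 2009. The outflow ranking method for weighted directed graphs. European Journal of Operational Research 193, 484-491.

\endgroup

\end{document}
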